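# THE OPTIMAL RADIUS OF RÉNYI-ROBUST INTERPRETATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The largest $\ell_d$ perturbation against which a faithful interpretation map can be made Rényi robust of order $\alpha$ is determined up to logarithmic factors. For $n$ pixels, $d\ge2$ and unrestricted scoring vectors, it equals $n^{-(1-1/\alpha)(1/2-1/d)}$ times the faithfulness radius. The optimum is also determined as a function of the largest permitted score and of the number $T$ of votes. One weighted voting rule attains it for all norms and orders at once. For $\alpha>1$, no voting method improves on Gaussian noise by more than logarithmic factors until $\ln T$ exceeds $n^{1-1/\alpha}$.

## FIELD OF THE RESULT

This work concerns certified robustness of interpretation maps, and in particular its dependence on the attack norm, the Rényi order and the computational budget.

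## BACKGROUND OF THE RESULT

Small changes to an image can rearrange its interpretation map. See Ghorbani et al., "Interpretation of Neural Networks Is Fragile," AAAI (2019). Gaussian smoothing provides certificates against $\ell_2$ perturbations. See Levine et al., "Certifiably Robust Interpretation in Deep Learning," arXiv:1905.12105, and Anani et al., "Pixel-level Certified Explanations via Randomized Smoothing," arXiv:2506.15499.

Rényi robustness was introduced in Liu et al., "Certifiably Robust Interpretation," U.S. Patent 11,687,777, with companion article arXiv:2107.01561 (hereinafter "Liu"). Liu averages $T$ re-scaled noisy interpretations and asks how to defend against $\ell_d$ attacks with $d>2$. Its radii are dimension-free for $d\le2$ at every order, and for $d>2$ as $\alpha\to1$. The latter bound applies a one-coordinate formula to a whole vector. Summing that formula over coordinates produces a squared $\ell_2$ norm, which the $\ell_d$ norm controls only up to a power of $n$.

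Additive noise is in fact known to lose a factor $n^{1/2-1/d}$. See Blum et al., arXiv:2002.03517; Kumar et al., arXiv:2002.03239; and Yang et al., arXiv:2002.08118. Related limitations appear in Hayes, arXiv:2006.04208, and Súkeník et al., arXiv:2110.05365. These results concern particular forms of smoothing and do not bound arbitrary aggregation rules.

Arbitrary black-box procedures have been studied for real-valued functions. Kornowski and Shamir, "Oracle Complexity in Nonsmooth Nonconvex Optimization," arXiv:2104.06763 (hereinafter "Kornowski"), show that efficient smoothing cannot match the dimension-free regularization of Lasry and Lions, Israel J. Math. (1986). Linder et al., "Privately Evaluating Untrusted Black-Box Functions," arXiv:2503.19268, treat functions of datasets.

None of these works determines which Rényi certificates an interpretation method can have, or what they cost.

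## SUMMARY OF THE RESULT

Suppose each base interpretation gives every pixel a score of at most $1/k$. Suppose also that the output must approximate a mixture of base interpretations of images within $\ell_\infty$ distance $\rho$. Put

$$\theta=\max\Big\{0,\frac12-\frac1d\Big\},\qquad \kappa=\min\Big\{n^{1-1/\alpha},\ (n/k)^{\alpha-1}\Big\},$$

with $\kappa=n$ when $\alpha=\infty$. Up to logarithmic factors, the best radius obtainable from $T$ votes is $\rho\Lambda$, where

$$\Lambda=\min\Big\{\kappa^{-\theta},\ \ n^{-\theta}\sqrt{1+\frac{\ln T}{\kappa}}\Big\}.\tag{1}$$

The first term binds every method, even one with full knowledge of the network and unlimited time. The reason is that one pixel of a stable top-$k$ set may be far cheaper to replace than the set as a whole, and orders above one penalize such replacements heavily. The second term is the price of a finite budget.

The impossibility proofs borrow from the reconstruction attack of Dinur and Nissim, PODS (2003), and from the hidden direction of Kornowski. They also use the round-by-round hiding of Nemirovski, J. Complexity (1994), and Lepski's device of comparing successive estimators. The construction uses convex regularization in the spirit of Lasry and Lions. For strongly convex programs as a source of stable vector outputs, see Raskhodnikova and Smith, FOCS (2016).

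## BRIEF DESCRIPTION OF THE TABLE

TABLE 1 lists the optimal radius for representative norms, orders and budgets.

## DETAILED DESCRIPTION

### Definitions

An interpretation map is a probability vector $p$ on $n$ pixels. Write $p(E)=\sum_{i\in E}p_i$, write TV for total variation distance, and let

$$R_\alpha(p\|q)=\frac1{\alpha-1}\ln\sum_i p_i^\alpha q_i^{1-\alpha}.$$

The limiting cases are $R_1=\mathrm{KL}$ and $R_\infty=\ln\max_i p_i/q_i$. This divergence is nondecreasing in $\alpha$ and jointly quasi-convex in $(p,q)$. See van Erven and Harremoës, IEEE Trans. Inf. Theory (2014).

A *base interpreter* is a Borel function $g$ from $\mathbb R^n$ to interpretation maps with entries at most $1/k$, where $k$ is a positive integer. This covers any attribution method re-scaled by a normalized scoring vector with largest entry at most $1/k$. The case $k=1$ imposes no restriction.

A *method* assigns to each $g$ a function $m=m^g$ from images to interpretation maps. Let $\mathcal B(x)=\{y:\|y-x\|_\infty\le\rho\}$.

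- The function $m$ is *$(\alpha,\epsilon,L)$-Rényi robust at $x$* if $R_\alpha(m(x)\|m(\tilde x))\le\epsilon$ whenever $\|x-\tilde x\|_d\le L$. The method has *radius $L$* if this holds for all $g$ and $x$.
- The method is *faithful* if $m^g(x)$ is always within TV distance $\eta$ of the convex hull of $g(\mathcal B(x))$.
- The method has *budget $T$* if a randomized procedure, evaluating $g$ at most $T$ times, returns $\hat m$ with $\mathbb E\,\mathrm{TV}(\hat m,m^g(x))\le\eta$ for all $g$ and $x$.

Some faithfulness condition is necessary, since a constant map is perfectly robust. Noise averaging is faithful whenever the noisy image stays in $\mathcal B(x)$ with probability at least $1-\eta$.

A *voting method* chooses all its evaluation points before seeing any answer. Their joint distribution and the aggregation rule are arbitrary. An *$r$-round method* chooses $r$ batches adaptively, with every batch except the last contained in $\mathcal B(x)$. Voting is thus the case $r=1$.

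Fix $\alpha\in[1,\infty]$, $\epsilon>0$ and $0<\eta\le1/20$. Positive constants $c,C$ depend only on these three parameters and may change from line to line. Throughout,

$$n\ge C,\qquad k\le cn,\qquad T\ge n^C,\qquad d\in[1,\infty].$$

Let $L^*$ be the supremum of the radii of faithful voting methods with budget $T$. For $T=\infty$, the supremum is over all faithful methods.

### The voting rule

For finite $T$ and a large absolute constant $C_1$, set

$$H=\ln\frac{2n}{\eta},\qquad \sigma=\frac{\rho}{4H},\qquad B=\frac{\ln T}{C_1H}\ge1,\qquad M=\lfloor\sqrt T\rfloor.$$

Let $\bar g_i=(1-\eta/2)g_i+\eta/(2n)$, so that $e^{-H}\le\bar g_i\le1/k$. For $y,t\in\mathbb R^n$, define

$$\phi(t)=(e^{t_i},e^{-t_i})_{i\le n},\qquad \Phi_y(t)=\big(\bar g(y+\sigma t),\ t,\ \phi(t)\big),$$

$$Q(\xi,\mu,a)=\sum_i\xi_i\ln\xi_i+\frac{\|\mu\|_2^2}{2B}+\frac{\|a\|_2^2}{2n}.$$

Let $\gamma=\mathcal N(0,I_n)$.

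**Step 1.** Draw $M$ independent centers $y=x+\sigma Z$ with $Z\sim\gamma$.

**Step 2.** For each center, draw independent $t_1,\dots,t_M\sim\gamma$ and collect the votes $\bar g(y+\sigma t_s)$.

**Step 3.** For each center, choose a probability vector $\omega$ minimizing, to within $1/M$,

$$Q\Big(\sum_s\omega_s\Phi_y(t_s)\Big)+\frac1B\sum_s\omega_s\ln(M\omega_s).\tag{2}$$

**Step 4.** Output the average $\hat m$, over the centers, of the weighted votes $\hat\xi(y)=\sum_s\omega_s\bar g(y+\sigma t_s)$.

The weights favor a map of high entropy, while the other terms keep the weighted voters near the center. Program (2) is convex in $M$ variables. The rule does not use $d$, $\alpha$, $\epsilon$ or $k$.

### Theorems

**Theorem 1 (optimal radius).** *With $\Lambda$ as in (1),*

$$\frac{c\,\rho\,\Lambda}{(\ln n)^{3/2}}\ \le\ L^*\ \le\ C\rho\,\Lambda\sqrt{\ln n}.$$

Theorem 1 follows from the next three statements. For the lower bound at $T=\infty$, use $T=\lceil e^n\rceil$, where already $\Lambda=\kappa^{-\theta}$.

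**Theorem 2 (the rule attains it).** *There is a faithful method $m$ of radius $c\rho\Lambda/(\ln n)^{3/2}$ for which Steps 1–4 give $\mathbb E\|\hat m-m(x)\|_1\le3T^{-1/8}$.*

**Theorem 3 (the cost of the order).** *Every faithful method has radius at most $C\rho\,\kappa^{-\theta}\sqrt{\ln n}$.*

**Theorem 4 (the cost of a budget).** *Every faithful $r$-round method with budget $T$ has radius at most*

$$C\,r\,\rho\,n^{-\theta}\sqrt{\ln n+\frac{\ln T}{\kappa}}.$$

Thus $n^{o(1)}$ rounds do not change the exponent in Theorem 1. A further bound places no restriction on the number of rounds or the location of the evaluations.

**Theorem 5 (full adaptivity).** *If $\epsilon\le1/2$, every faithful method with budget $T$ has radius at most $C\rho\,n^{-\theta}\sqrt{\ln T}$.*

**TABLE 1.** The value of $L^*/\rho$ for $k=1$, up to logarithmic factors.

| Norm and order | Polynomial $T$ | $T=\exp(n^s)$, $0<s<1$ | No budget limit |
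|---|---|---|---|
| $d\le2$, any $\alpha$ | $1$ | $1$ | $1$ |
| $d>2$, $\alpha=1$ | $n^{-\theta}$ | $\min\{1,n^{s/2-\theta}\}$ | $1$ |
| $d=\infty$, $\alpha=2$ | $n^{-1/2}$ | $\max\{n^{-1/2},n^{s/2-3/4}\}$ | $n^{-1/4}$ |
| $d>2$, $\alpha=\infty$ | $n^{-\theta}$ | $n^{-\theta}$ | $n^{-\theta}$ |

For $k=1$, the exponent $(1-1/\alpha)\theta$ vanishes exactly in the cases that Liu lists as dimension-free. For $d>2$, however, no voting method with a polynomial budget reaches that value.

Rényi robustness yields top-$k$ certificates as in Liu. For instance, let $m_{(i)}$ be the $i$-th largest entry of $m(x)$. By Pinsker's inequality, fewer than $j$ of the top $k$ pixels can be replaced if

$$\sum_{i=1}^j\big(m_{(k+1-i)}-m_{(k+i)}\big)>\sqrt{2\epsilon}.$$

### Proof of Theorem 2

The population version of (2), defined on probability measures $\nu$ on $\mathbb R^n$, is

$$F_y(\nu)=Q(\mathbb E_\nu\Phi_y)+\frac1B\mathrm{KL}(\nu\|\gamma).$$

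Its value is $+\infty$ if $\phi$ is not integrable.

**Lemma 6.** *The functional $F_y$ has a unique minimizer $\nu$. Write $z=(\xi,\mu,a)=\mathbb E_\nu\Phi_y$ and*

$$G(t)=\langle\ln\xi,\bar g(y+\sigma t)\rangle+\frac{\langle\mu,t\rangle}B+\frac{\langle a,\phi(t)\rangle}n.$$

*Then:*

1. *$\|\mu\|_2^2\le2BH$ and $\|a\|_2^2\le2nH$.*
2. *The measure $\nu$ minimizes $\mathbb E_{\nu'}G+\mathrm{KL}(\nu'\|\gamma)/B$ among all $\nu'$ with $F_y(\nu')<\infty$.*
3. *The density $w=d\nu/d\gamma$ is proportional to $e^{-BG}$, and $\mathbb E_\gamma w^4\le e^{28BH}$.*

*Proof.* One has $F_y(\gamma)\le e$, while the first term of $Q$ is at least $-\ln n$. A minimizing sequence therefore has bounded KL divergence and bounded moments $a$. Its densities are uniformly integrable, so a subsequence converges weakly in $L^1(\gamma)$.

Along this subsequence, $\xi$ converges because $\bar g$ is bounded. The mean $\mu$ converges because $a$ controls the tails. The entries of $a$ and the KL term are lower semicontinuous. Hence a minimizer exists, and strict convexity of KL makes it unique. Part 1 follows from $e+\ln n\le H$.

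For part 2, compare $\nu$ with $(1-s)\nu+s\nu'$. Bound the KL term by convexity, divide by $s$, and let $s\downarrow0$.

For part 3, the first term of $G$ lies in $[-H,0]$ and the last is nonnegative. Also $\|a\|_1\le2n\sqrt H$. Thus

$$e^{-BG(t)}\le e^{BH-\langle\mu,t\rangle},\qquad \mathbb E_\gamma G\le2\sqrt{eH}\le2H.$$

By Jensen's inequality, the probability measure $\nu_G\propto e^{-BG}\gamma$ has density at most $e^{3BH-\langle\mu,t\rangle}$. In particular, $F_y(\nu_G)<\infty$. The functional in part 2 equals $\mathrm{KL}(\nu'\|\nu_G)/B$ plus a constant, so $\nu=\nu_G$. Finally,

$$\mathbb E_\gamma w^4\le e^{12BH+8\|\mu\|_2^2}\le e^{28BH}.\qquad\blacksquare$$

Write $\xi(y)$ for the first component of $z$, and let $J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$.

**Lemma 7.** *If $\|u\|_\infty\le1$, then*

$$J\big(\xi(y),\xi(y+\sigma u)\big)\le\frac{\|u\|_2^2}B+4H\|u\|_\infty^2.$$

*Proof.* Use primes for the minimizer at $y+\sigma u$. Its translate by $u$ is a competitor at $y$. This competitor has moments $(\xi',\mu'+u,(e^{\pm u_i}a'_{i,\pm}))$, and its divergence from $\gamma$ is

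$$\mathrm{KL}(\nu'\|\gamma)+\langle u,\mu'\rangle+\|u\|_2^2/2.$$

Symmetrically, the translate of $\nu$ by $-u$ is a competitor at $y+\sigma u$.

Apply Lemma 6(2) to both competitors and add. The divergences from $\gamma$ cancel, as do the terms $\langle u,\mu\rangle$ and $\langle u,\mu'\rangle$. What remains is

$$J(\xi,\xi')\le\frac{\|u\|_2^2-\|\mu-\mu'\|_2^2}B+\frac1n\sum_{i,\pm}\Big(2a_{i,\pm}a'_{i,\pm}\cosh u_i-a_{i,\pm}^2-(a'_{i,\pm})^2\Big).$$

Since $\cosh u_i-1\le u_i^2$, the sum is at most $2\|u\|_\infty^2\|a\|_2\|a'\|_2$. Lemma 6(1) completes the proof. ∎

In particular, $\xi$ is continuous. The method is defined by

$$m(x)=\mathbb E_{Z\sim\gamma}\,\xi(x+\sigma Z).$$

The next lemma is where $\kappa$ enters.

**Lemma 8.** *There is $c_0=c_0(\alpha,\epsilon,\eta)\in(0,1]$ with the following property. If $p,q$ have entries in $[e^{-H},1/k]$ and $J(p,q)\le c_0/\kappa$, then $R_\alpha(p\|q)\le\epsilon/2$.*

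*Proof.* The case $\alpha=1$ is immediate. Let $\Gamma=\max_ip_i/q_i\ge1$. Every term of $J=\sum_i(p_i-q_i)\ln(p_i/q_i)$ is nonnegative, so

$$(\Gamma-1)\ln\Gamma\le\frac{2nJ}\eta,\qquad \Gamma\le\frac{2n}{\eta k}.\tag{3}$$

For $\alpha=\infty$, the first inequality gives $(\ln\Gamma)^2\le2c_0/\eta$, which suffices.

Let $1<\alpha<\infty$. If $\kappa=n^{1-1/\alpha}$, the first inequality in (3) gives $\Gamma\le3n^{1/\alpha}/\eta$. Otherwise use the second inequality. In both cases,

$$\Gamma^{\alpha-1}\le(3/\eta)^{\alpha-1}\kappa.$$

The functions

$$f_\alpha(s)=\frac{s^\alpha-1-\alpha(s-1)}{\alpha(\alpha-1)},\qquad f_1(s)=s\ln s-s+1$$

vanish at $1$ together with their first derivatives. On $(0,\Gamma]$ they satisfy $f_\alpha''\le\Gamma^{\alpha-1}f_1''$, and hence $f_\alpha\le\Gamma^{\alpha-1}f_1$. Using $\ln(1+s)\le s$,

$$R_\alpha(p\|q)\le\alpha\sum_iq_if_\alpha(p_i/q_i)\le\alpha\Gamma^{\alpha-1}\mathrm{KL}(p\|q)\le\alpha(3/\eta)^{\alpha-1}c_0.\qquad\blacksquare$$

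**Robustness.** Fix a pixel $i$ and a unit vector $v$. The weight $W=\xi_i(x+\sigma Z)/m_i(x)$ has mean $1$ and is at most $e^H$. Differentiating the Gaussian density and applying Jensen's inequality gives, for $s>0$,

$$s\sigma\,\partial_v\ln m_i(x)=s\,\mathbb E[W\langle v,Z\rangle]\le\ln\mathbb E[We^{s\langle v,Z\rangle}]\le H+s^2/2.$$

Taking $s=\sqrt{2H}$ shows that, for all $x$ and $\tilde x$,

$$R_\infty\big(m(x)\|m(\tilde x)\big)\le\sqrt{2H}\,\|x-\tilde x\|_2/\sigma.\tag{4}$$

Now let $\tilde x=x+\sigma h$ with $\|h\|_d\le c\Lambda/\sqrt H$. If $d\le2$ or $\ln T\le\kappa$, then $\|h\|_2\le c\sqrt{2/H}$, and (4) suffices.

Otherwise write $h=u+v$, where $v$ holds the $\lfloor\kappa\rfloor$ coordinates of largest magnitude. Then

$$\|v\|_2\le\kappa^\theta\|h\|_d\le\frac c{\sqrt H},\qquad \|u\|_\infty\le\kappa^{-1/d}\|h\|_d\le\frac c{\sqrt{\kappa H}},$$

$$\|u\|_2\le n^\theta\|h\|_d\le c\sqrt{2C_1B/\kappa}.$$

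Lemma 7 gives $J(\xi(y),\xi(y+\sigma u))\le(2C_1+4)c^2/\kappa$ for every $y$. For small $c$, Lemma 8 and joint quasi-convexity give

$$R_\alpha\big(m(x)\|m(x+\sigma u)\big)\le\epsilon/2.$$

By (4), $m(\tilde x)\ge e^{-\epsilon/2}m(x+\sigma u)$ coordinatewise. Therefore $R_\alpha(m(x)\|m(\tilde x))\le\epsilon$. The radius obtained is $c\sigma\Lambda/\sqrt H=c\rho\Lambda/(4H^{3/2})$.

**Faithfulness.** Markov's inequality gives

$$\nu(\|t\|_\infty>2H)\le e^{-2H}\|a\|_1\le\eta/4.$$

The same bound holds for $Z\sim\gamma$. Outside these two events, $x+\sigma Z+\sigma t\in\mathcal B(x)$. Replacing $\bar g$ by $g$ costs at most $\eta/2$ in TV distance, so the total error is at most $\eta$.

**Sampling.** Fix a center $y$. Let $z_\omega=\sum_s\omega_s\Phi_y(t_s)$, and let $\omega^0$ be the probability vector with $\omega_s^0\propto w(t_s)$. The remainder after linearizing $Q$ at $z$ is

$$\mathcal D(\xi',\mu',a')=\mathrm{KL}(\xi'\|\xi)+\frac{\|\mu'-\mu\|_2^2}{2B}+\frac{\|a'-a\|_2^2}{2n}.$$

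By Lemma 6(3), objective (2) equals $\mathcal D(z_\omega)+\mathrm{KL}(\omega\|\omega^0)/B$ plus a term independent of $\omega$. Compare the computed weights with $\omega^0$ and bound KL by the $\chi^2$ divergence. This gives

$$\mathrm{KL}(\hat\xi\|\xi)\le\mathcal D(z_{\omega^0})+\frac1M\le e^H\|z_{\omega^0}-z\|_2^2+\frac1M.$$

By Chebyshev's inequality, $M^{-1}\sum_sw(t_s)\ge1/2$ except with probability at most $4e^{14BH}/M$. On that event,

$$\|z_{\omega^0}-z\|_2\le2\Big\|\frac1M\sum_sw(t_s)\big(\Phi_y(t_s)-z\big)\Big\|_2.$$

The summands are independent and centered. By Cauchy–Schwarz and Lemma 6, each has second moment $O(e^{14BH}(n+B)H)$. Since $n\le e^H$ and $B\ge1$, Pinsker's inequality yields

$$\mathbb E\|\hat\xi-\xi\|_1^2\le e^{C_2BH}/M$$

for an absolute constant $C_2$. With $C_1=4C_2$, this is at most $2T^{-1/4}$.

Averaging over $M$ centers adds an expected $\ell_1$ error of at most $\sqrt{n/M}$. For $T\ge n^4$, the total is at most $3T^{-1/8}$. This proves Theorem 2. ∎

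### Proof of Theorem 3

Take $N$ disjoint blocks of pixels $P_1,\dots,P_N$, each of size $b$. For a $K$-subset $S$ of $[N]$, let $P_S=\bigcup_{i\in S}P_i$, and let $p_S$ be uniform on $P_S$. The map $p_S$ is an admissible base interpretation if $Kb\ge k$. Write $\operatorname{dist}(S,S')=|S\setminus S'|$.

**Lemma 9.** *Let $K\le N/2$. Suppose images $x_S$ satisfy $\|x_S-x_{S'}\|_d\le L$ whenever $\operatorname{dist}(S,S')=1$. For any $m$, let $I_S$ indicate that $m$ is $(\alpha,\epsilon,L)$-Rényi robust at $x_S$. For uniform $S$,*

$$\mathbb E\big[I_S\,m(x_S)(P_S)\big]\le K\min\Big\{\Big(\frac{2e^\epsilon}N\Big)^{1-1/\alpha},\ \frac{\epsilon+2}{\ln N}\Big\}.\tag{5}$$

*Proof.* Replace a uniform element $i\in S$ by a uniform element outside $S$, and call the result $S'$. The left side of (5) equals $K\,\mathbb E[I_S\,m(x_S)(P_i)]$. Given $S'$, the index $i$ is uniform outside $S'$. Hence

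$$\mathbb E\,m(x_{S'})(P_i)\le2/N.$$

If $R_\alpha(p\|q)\le\epsilon$, then every set $E$ satisfies

$$p(E)\le(e^\epsilon q(E))^{1-1/\alpha},\qquad p(E)\ln N\le\epsilon+Nq(E).$$

The first inequality is Hölder's, as in Mironov, "Rényi Differential Privacy," CSF (2017). The second follows from $\mathbb E_pf\le\mathrm{KL}(p\|q)+\ln\mathbb E_qe^f$ with $f=\mathbf 1_E\ln N$. Apply both with $E=P_i$ when $I_S=1$. Then average, using Jensen's inequality for the first. ∎

**Parameters.** Two choices make the right side of (5) at most $1/10$.

The *small choice* is $K=1$, $b=k$ and $N=\lceil e^{10(\epsilon+2)}\rceil$. It is always available because $k\le cn$.

The *large choice* applies when $c_1\kappa\ge1$, for a small constant $c_1$. It is

$$K=\lfloor c_1\kappa\rfloor,\qquad b=\lceil k/K\rceil,\qquad N=\lfloor n/b\rfloor.$$

Here $N\ge\frac14\min\{n,nK/k\}\ge2K$, and

$$\frac K{N^{1-1/\alpha}}\le4\max\Big\{\frac K{n^{1-1/\alpha}},\ K^{1/\alpha}\Big(\frac kn\Big)^{1-1/\alpha}\Big\}.$$

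The right side is at most $4c_1^{1/\alpha}$ for finite $\alpha$, and at most $4\max\{c_1,k/n\}$ for $\alpha=\infty$. Both can be made smaller than $1/(20e^\epsilon)$.

Use the large choice when it applies and $d\ge2$. Use the small choice otherwise. Then $K\ge c\kappa$ whenever $d\ge2$.

**A decoder.** Let $A$ be a $D\times N$ matrix of independent random signs. The restricted isometry theorem (Foucart and Rauhut, *A Mathematical Introduction to Compressive Sensing*, Theorem 9.2) gives the following for an absolute constant $C_3$. If

$$D\ge C_3r\big(K\ln(eN/K)+\ln(40r)\big),$$

then with probability at least $1-1/(20r)$,

$$|\langle Av,Av'\rangle-D\langle v,v'\rangle|\le\frac{D\|v\|_2\|v'\|_2}{4\sqrt{2r}}\tag{6}$$

for all $v,v'$ supported on a common set of at most $2K$ indices.

Let $\operatorname{dec}_A(y)$ be the set of the $K$ largest coordinates of $A^{\mathsf T}y$, with ties broken by index. Assume (6), and let $\lambda>0$. Suppose that $S'=\operatorname{dec}_A(\lambda A\mathbf 1_S+u)$ has $\operatorname{dist}(S,S')\ge K/(4r)$. Put $\delta=\mathbf 1_{S'}-\mathbf 1_S$. Then

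$$\|\delta\|_2^2\ge K/(2r),\qquad \langle\delta,\mathbf 1_S\rangle=-\|\delta\|_2^2/2.$$

Inequality (6) gives $\langle A\delta,A\mathbf 1_S\rangle\le-D\|\delta\|_2^2/4$. The choice of $S'$ gives $\langle A\delta,\lambda A\mathbf 1_S+u\rangle\ge0$. Such a decoding error therefore implies

$$\langle A\delta,u\rangle\ge\lambda D\|\delta\|_2^2/4.\tag{7}$$

**The hard interpreter.** Take $r=1$ and the least admissible $D$. Then $D=O(K\ln(eN/K))$, which is at most $n$ when $c_1$ is small. Fix $A$ satisfying (6), and identify $\mathbb R^D$ with the first $D$ image coordinates. Set

$$\lambda=12\rho/\sqrt K,\qquad x_S=\lambda A\mathbf 1_S,\qquad g(y)=p_{\operatorname{dec}_A(y_1,\dots,y_D)}.$$

If $\|u\|_\infty\le\rho$, then (6) gives $\langle A\delta,u\rangle\le2D\rho\|\delta\|_2$. This contradicts (7), since $\lambda\|\delta\|_2\ge12\rho/\sqrt2>8\rho$. Thus $g(y)(P_S)>3/4$ throughout $\mathcal B(x_S)$. Faithfulness forces $m(x_S)(P_S)\ge3/4-\eta$ for every $S$.

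Images of neighboring sets are within $\ell_d$ distance $2\lambda D^{1/d}$. By Lemma 9, the radius $L$ is smaller than this distance. The small choice gives

$$L\le C\rho\qquad\text{for every }d.\tag{8}$$

For $d\ge2$, the bound $D\le CK\ln n$ gives

$$L\le C\rho\,(K\ln n)^{-\theta}\sqrt{\ln n}.\tag{9}$$

Together these prove Theorem 3. ∎

This base interpreter ranks blocks by linear scores and is already stable on each ball $\mathcal B(x_S)$. Moreover, (5) bounds an average over images. The obstruction therefore also applies to Rényi certificates issued one image at a time.

### Proof of Theorem 4

The following consequence of the budget definition is used here and in the next proof. Suppose the runs at $x$ on $g$ and $g'$, with the same random choices, coincide except with probability $\pi$. Then

$$\mathrm{TV}\big(m^g(x),m^{g'}(x)\big)\le2\eta+\pi.\tag{10}$$

For $d<2$, the theorem follows from (8). If $n<Cr^2K\ln n$, it follows from (9), because $r^{2\theta}\le r$. Assume that neither case applies.

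**The hard interpreter.** Take $r$ disjoint groups of $D=\lfloor n/r\rfloor$ image coordinates, and write $y^{(j)}$ for group $j$ of $y$. Draw independent sign matrices $A_1,\dots,A_r$. With probability at least $19/20$, all satisfy (6). Put

$$\lambda^2=\frac{128\,r^2\rho^2\ln(20rTn^K)}{nK},\qquad x_S=\zeta+\lambda(A_1\mathbf 1_S,\dots,A_r\mathbf 1_S,0).$$

Here $\zeta$ is an independent Gaussian vector, and $S$ is uniform and independent. Take the variance of $\zeta$ so large that the joint law is within TV distance $1/20$ of one in which $x_S$ is independent of $(S,A_1,\dots,A_r)$.

Let $S_j(y)=\operatorname{dec}_{A_j}(y^{(j)}-\zeta^{(j)})$. For each $h\le r$, define $g_h(y)$ as follows. Start with $U=S_h(y)$. For $j=h-1,\dots,1$, replace $U$ by $S_j(y)$ if $\operatorname{dist}(S_j(y),U)\le K/(2r)$. Output $p_U$.

The hard interpreter is $g=g_r$. It does not depend on $S$.

Call $y$ *$h$-good* if $\operatorname{dist}(S_j(y),S)<K/(4r)$ for all $j\ge h$. At such a point, the computation of $g$ accepts every replacement down to level $h$. Each remaining replacement moves $U$ by at most $K/(2r)$. Hence

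$$g(y)=g_h(y),\qquad g(y)(P_S)>1/2.\tag{11}$$

**Each round reveals at most one matrix.** Consider an auxiliary run at $x_S$ in which round $h$ is answered by $g_h$. If these answers are inconsistent, the procedure continues arbitrarily within its budget. Work first under the law in which $x_S$ is independent.

Given $x_S$ and $S$, the function $g_h$ depends only on $A_1,\dots,A_h$, because

$$y^{(j)}-\zeta^{(j)}=\lambda A_j\mathbf 1_S+(y-x_S)^{(j)}.$$

The points chosen in round $h$ are therefore independent of $A_h,\dots,A_r$.

Fix such a point $y\in\mathcal B(x_S)$, an index $j\ge h$, and a vector $\delta$ as in (7). Apply Hoeffding's inequality with $A=A_j$ and $u=(y-x_S)^{(j)}$. The probability of (7) is at most

$$\exp\Big(-\frac{\lambda^2D\|\delta\|_2^2}{32\rho^2}\Big)\le\exp\Big(-\frac{\lambda^2nK}{128r^2\rho^2}\Big)=\frac1{20rTn^K}.$$

Take a union bound over the points, indices and vectors. Then add the errors from (6) and from the change of law. With probability at least $17/20$, for every $h$, all points of $\mathcal B(x_S)$ chosen in round $h$ are $h$-good.

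On this event, (11) and induction on the rounds show that the real run on $g$ chooses the same points as the auxiliary run. This step uses the fact that all batches before the last lie in $\mathcal B(x_S)$.

**Conclusion.** Obtain $g'$ from $g$ by setting $g'(y)=p_S$ at every $y\in\mathcal B(x_S)$ with $g(y)(P_S)\le1/2$. On the event above, no changed point is evaluated. Faithfulness for $g'$ and (10) give

$$\mathbb E\,m^g(x_S)(P_S)\ge\frac12-3\eta-\frac3{20}\ge\frac15.$$

If the radius were at least $2\lambda n^{1/d}$, Lemma 9 would bound this mean by $1/10$ for every fixed $\zeta,A_1,\dots,A_r$. The radius is therefore less than

$$2\lambda n^{1/d}\le Cr\rho\,n^{-\theta}\sqrt{\ln n+\frac{\ln T}{K}}.$$

Since $K\ge c\kappa$, Theorem 4 follows. ∎

### Proof of Theorem 5

Put $\tau=\rho\sqrt{2n\ln(100T)}$ and $\lambda=3\tau/n$. If $d<2$ or $\lambda>\rho$, the theorem follows from (8). Assume otherwise.

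Let $p,q$ be uniform on disjoint $k$-sets, and let $P$ be the support of $p$. Draw a uniform sign vector $s$ and an independent Gaussian vector $x_0$. Take its variance so large that $(s,x_1)$, where $x_1=x_0+\lambda s$, is within TV distance $1/100$ of an independent pair. Define

$$g(y)=\begin{cases}p,&y\in\mathcal B(x_0)\text{ and }\langle s,y-x_0\rangle\le\tau,\\ q,&\text{otherwise.}\end{cases}$$

First run the procedure at $x_0$ on the interpreter that equals $p$ on $\mathcal B(x_0)$ and $q$ elsewhere. Its evaluation points are independent of $s$. By Hoeffding's inequality, this run differs from the run on $g$ with probability at most $1/100$.

Next run it at $x_1$ on the constant interpreter $q$. A point with $g(y)=p$ satisfies $\|y-x_1\|_\infty\le2\rho$ and $\langle s,y-x_1\rangle\le-2\tau$. Hoeffding's inequality and near-independence show that this run differs from the run on $g$ with probability at most $2/100$.

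Faithfulness and (10) now give

$$\mathbb E\big[m^g(x_0)(P)-m^g(x_1)(P)\big]\ge1-6\eta-0.03\ge0.67.$$

For some outcome, Pinsker's inequality gives $R_\alpha(m^g(x_0)\|m^g(x_1))>1/2$. The radius is therefore less than $\lambda n^{1/d}\le C\rho\,n^{-\theta}\sqrt{\ln T}$. ∎

## CLAIMS

The following hold under the standing assumptions, in the worst case over base interpreters, and up to logarithmic factors.

**1.** Among all faithful methods, the optimal Rényi radius is $\rho\kappa^{-\theta}$. For $k=1$ and $d\ge2$, this is $\rho\,n^{-(1-1/\alpha)(1/2-1/d)}$.

**2.** Among faithful voting methods with budget $T$, the optimal radius is $\rho\Lambda$. Steps 1–4 attain it without knowledge of the norm, the order or the scoring vector.

**3.** An $r$-round method improves on claim 2 by a factor of at most $r$.

**4.** For $\epsilon\le1/2$, the value in claim 2 remains optimal under full adaptivity when $\alpha\in\{1,\infty\}$, when $T$ is quasi-polynomial, or when the first term of (1) is the minimum. For the remaining orders and budgets, the fully adaptive optimum is not determined here.
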